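\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title[]{Identifiability of Linear Mixtures of Pairwise Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the identifiability theorem of independent component analysis to sources that form a pairwise Markov random field. The graph and the potentials are unknown, only one distribution is observed, and competing representations need not be sparse. Non-Gaussianity is replaced by a condition on pairs: two sources interact strongly if the mixed derivative $\partial_u^2\partial_v^2\log p$ depends on both. We prove that if the strong interactions among $n\geq 7$ sources form a 5-connected graph, then the sources are determined up to permutation, scaling and one further indeterminacy, the subtraction of a common reference signal. We also prove that this fails for every graph that is not 5-connected.

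We then show when the reference can be removed, with a necessary and sufficient condition for products of experts. Finally, we show that for a more restricted kind of interaction, which includes non-polynomial energy dependencies, four neighbors per source suffice for identifiability up to permutation and scaling. None of these results assumes that the potentials are smooth or generic.
\end{abstract}

\maketitle

\section{Introduction}

Independent component analysis (ICA) explains an observed random vector as an invertible linear mixture of independent sources. Its basic theorem says that the sources are determined up to permutation and scaling when at most one of them is Gaussian \citep{Comon1994}. Since independence is often unrealistic, several models let the sources interact along a graph, for instance a tree \citep{BachJordan2002,BachJordan2003}, a ring or a lattice \citep{Hyvarinen2001,Sasaki2013}. In ICA, the log-density is a sum of functions of one source. The natural next class consists of the pairwise Markov random fields, whose log-density is a sum of functions of two sources. We know of no identifiability theorem for this class.

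In this paper, we give one. We determine exactly which interaction graphs on seven or more nodes guarantee that any two pairwise representations of a density differ only by permutation, scaling and a change of reference. They are the 5-connected graphs. The proof attaches to every strong interaction an error, that is, a linear combination of the two sources involved. We show that the error is also a combination of at most two sources of the competing representation. The problem then becomes combinatorial.

Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:reference} presents the main theorem and its consequences for identifiability up to permutation and scaling. Section \ref{sec:rich} replaces connectivity by a condition on degrees. Section \ref{sec:discussion} compares the results with earlier work and states what remains open. All the proofs are in the appendix.

\section{Preliminaries}\label{sec:preliminaries}

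Graphs are finite, undirected and simple. A graph is $k$-connected if it has more than $k$ nodes and stays connected after the removal of any set of fewer than $k$ nodes. We write $G-v$ for the graph $G$ without the node $v$.

Let $x$ be a random vector in $\mathbb{R}^n$ with density $p$. We assume that $F=\log p$ is locally integrable, which holds for instance if $p$ is positive and continuous. A system of sources is a basis $s=(s_1,\ldots,s_n)$ of the linear forms on $\mathbb{R}^n$, i.e. the rows of a demixing matrix. The dual basis $e_1,\ldots,e_n$ consists of the columns of the mixing matrix. The $s$-support of a linear form $\alpha=\sum_u c_us_u$ is the set $\{u : c_u\neq 0\}$.

We say that $F$ is \emph{pairwise} in $s$ if
\[
F=\sum_{u<v}\psi_{uv}(s_u,s_v)
\]
almost everywhere, for some measurable real functions $\psi_{uv}$. Functions of a single source are included in this form. Every quadratic polynomial is pairwise in every basis. We say that $s$ is \emph{identifiable} if every basis in which $F$ is pairwise is obtained from $s$ by permutation and scaling.

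Derivatives are taken in the sense of distributions, and $h\neq 0$ means that $h$ is not the zero distribution. We write $\partial_d$ for the derivative along a vector $d$, and $\partial_u$ for $\partial_{e_u}$. If $F$ is pairwise in $s$, then its mixed differences along three distinct vectors $e_u,e_v,e_w$ vanish. Hence,
\begin{equation}\label{eq:pairwise}
\partial_u\partial_v\partial_wF=0\quad\text{for all distinct }u,v,w.
\end{equation}

Let $F$ be pairwise in $s$. We call a pair $uv$ \emph{strong} if
\[
\partial_u^3\partial_v^2F\neq 0\quad\text{and}\quad\partial_u^2\partial_v^3F\neq 0,
\]
that is, if $\partial_u^2\partial_v^2F$ depends on both $s_u$ and $s_v$. This parallels ICA, where a source is non-Gaussian when $\partial_u^2F$ depends on $s_u$. The \emph{strong graph} has the nodes $1,\ldots,n$, and its edges are the strong pairs. The remaining pairs may interact too. These definitions make sense for any locally integrable function $F$, whether or not it is a log-density.

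\section{Changes of Reference}\label{sec:reference}

Permutation and scaling are not the only indeterminacies, even when the strong graph is complete.

\begin{example}\label{exa:reference}
Let $q$ be a quadratic polynomial and let
\[
F=\sum_u\phi_u(s_u)+\sum_{u<v}\phi_{uv}(s_u-s_v)+q(s).
\]
Total variation priors have this form, and \citet{Sasaki2013} use potentials of this kind to model correlated sources. Put $t_u=s_u-s_n$ for $u<n$, and $t_n=s_n$. Every $s_u$ and every $s_u-s_v$ is a combination of at most two of the new sources. Therefore, $F$ is pairwise in $t$.

If the terms $\phi_u$ are absent, then $t_n$ can be any form that completes the basis. In that case, $F$ is also pairwise in every basis of the form $(s_1-g,\ldots,s_n-g)$.
\end{example}

We say that a basis $t$ is a \emph{change of reference} of $s$ if, after permuting and rescaling both bases, there is a linear form $g$ such that
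\begin{equation}\label{eq:reference}
t_u=s_u-g\quad\text{for all }u<n.
\end{equation}
Thus, a change of reference preserves all the differences among $n-1$ suitably scaled sources. Permutations and scalings are the special case $g=0$, $t_n=s_n$. Example \ref{exa:reference} shows why $g$ and $t_n$ must be left free. Our main result says exactly when there is no further indeterminacy.

\begin{theorem}\label{the:main}
Let $G$ be a graph on $n\geq 7$ nodes.
\begin{itemize}
\item[(i)] Suppose that $G$ is 5-connected. Let $F$ be any locally integrable function that is pairwise in $s$ with strong graph $G$. Then every basis in which $F$ is pairwise is a change of reference of $s$.
\item[(ii)] Suppose that $G$ is not 5-connected. Then some smooth log-density is pairwise in $s$ with strong graph $G$, and is also pairwise in a basis that is not a change of reference of $s$.
\end{itemize}
\end{theorem}

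Part (i) assumes nothing about the graph or the potentials of the competing representation. The next example shows that the definition of a strong pair cannot be relaxed in either of the obvious ways.

\begin{example}\label{exa:quartic}
Let $p\propto\exp(-(\sum_us_u^2)^2)$. Then $\partial_u^2\partial_v^2F$ is a nonzero constant for every pair, and $F$ is pairwise in every rotation of $s$. This density plays the role that the Gaussian plays in ICA.

Now let $n\geq 10$ and, up to a constant,
\[
F=-\Big(\sum_{u\leq 5}s_u^4\Big)\Big(\sum_{v>5}s_v^2\Big)-\sum_us_u^2 .
\]
The derivative $\partial_u^2\partial_v^2F$ is non-constant on the edges of the 5-connected graph $K_{5,n-5}$, but it depends on one source only. The function $F$ stays pairwise under every rotation of the last $n-5$ sources. In neither case is a generic rotation a change of reference.
\end{example}

\subsection{Removing the Reference}

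A change of reference with $g\neq 0$ is possible only if nearly all the interactions resemble those in Example \ref{exa:reference}.

\begin{corollary}\label{cor:identifiable}
Let $n\geq 7$, and let $F$ be pairwise in $s$ with a 5-connected strong graph. If $s$ is not identifiable, then there are a set $D$ of at most four nodes and nonzero numbers $\lambda_u$ such that $\partial_u^2\partial_w^2F$ depends only on $\lambda_us_u-\lambda_ws_w$, for all distinct $u,w\notin D$. In particular, $s$ is identifiable if $F$ is invariant under changing the sign of each source.
\end{corollary}

For products of experts, we obtain an exact criterion. Let
\begin{equation}\label{eq:experts}
F=\sum_u\phi_u(s_u)+\sum_{uv\in G}\phi_{uv}(s_u-a_{uv}s_v)+q(s),
\end{equation}
where each edge of $G$ appears once, $a_{uv}\neq 0$, $q$ is quadratic, and the functions $\phi_u$ and $\phi_{uv}$ are continuous and are not polynomials. Put $a_{vu}=1/a_{uv}$. Call a cycle of $G$ \emph{unbalanced} if the product of the coefficients $a_{uv}$ along it differs from one.

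\begin{corollary}\label{cor:experts}
Let $G$ be 5-connected with $n\geq 7$. The sources in (\ref{eq:experts}) are identifiable if and only if, for every node $c$, the graph $G-c$ has an unbalanced cycle.
\end{corollary}

\subsection{Identifiability from One Cumulant}

Theorem \ref{the:main}(i) also applies to polynomials. This gives a result for sources that need not have a density. It covers, for instance, sources that are sums of independent disturbances, each of which affects at most two sources.

\begin{corollary}\label{cor:cumulant}
Let $n\geq 7$ and $k\geq 5$. Let $x=Az=A'z'$ have finite moments of order $k$, where $A$ and $A'$ are invertible. Suppose that the cumulants of order $k$ of $z$ and of $z'$ vanish whenever they involve three distinct indices. Join $u$ and $v$ if some nonzero cumulant of order $k$ of $z$ involves $u$ at least three times and $v$ at least twice, and the same holds with $u$ and $v$ exchanged. If this graph is 5-connected, then the columns of $A'$ are a change of reference of the columns of $A$.
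\end{corollary}

\section{Rich Interactions}\label{sec:rich}

The counterexamples behind Theorem \ref{the:main}(ii) use potentials that each depend on a single linear form. When such potentials are excluded, connectivity is not needed. We call a pair $uv$ \emph{rich} if
\[
\partial_d^2\partial_u^3\partial_v^3F\neq 0\quad\text{for every nonzero }d\in\operatorname{span}(e_u,e_v).
\]
Every rich pair is strong. The \emph{rich graph} has the rich pairs as its edges.

\begin{example}
Suppose that $s_u$ and $s_v$ interact through an energy potential $\psi_{uv}=\phi(s_u^2+s_v^2)$ that is continuous and is not a polynomial. Then $uv$ is rich. Indeed, suppose that a product of derivatives along nonzero real directions annihilates $\psi_{uv}$. Then so does every rotation of this product. Some two rotations have no common factor, and two coprime binary forms generate all the binary forms of sufficiently high degree. Hence, $\psi_{uv}$ would be a polynomial.
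\end{example}

\begin{theorem}\label{the:rich}
Let $F$ be pairwise in $s$. Suppose that the rich graph has minimum degree at least four, or that it has minimum degree at least three and contains no $K_4$. Then $s$ is identifiable.
\end{theorem}

The theorem covers the square and hexagonal lattices on a torus. Neither degree bound can be lowered.

\begin{example}
Let $n=4$, and let $G$ be either $K_4$ or a 4-cycle. Up to a constant, let
\[
F=-\sum_{uv\in G}\big((s_u-s_v)^{10}+(s_u+s_v)^{10}\big).
\]
The rich graph is $G$. Put $t_u=s_u-(s_1+s_2+s_3+s_4)/2$. Then $s_u-s_v=t_u-t_v$ and $s_u+s_v=-t_w-t_x$, where $\{u,v,w,x\}=\{1,2,3,4\}$. Therefore, $F$ is pairwise in $t$ too.
\end{example}

\section{Discussion}\label{sec:discussion}

We have shown that the pairwise form of a log-density can identify a linear mixture without any sparsity assumption. For $n\geq 7$, the strong graphs that guarantee this up to a change of reference are exactly the 5-connected ones. Several questions remain. We have not classified the individual densities that fall outside both theorems, we do not give an estimation algorithm, and we do not treat interactions of three or more sources.

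\citet{BachJordan2002,BachJordan2003} consider sources that form a tree. They note that a leaf can be mixed with its parent, and they describe the Gaussian case. Our results concern graphs with cycles, and they allow any pairwise field as a competitor.

The use of cross derivatives of the log-density to separate sources goes back at least to \citet{Lin1997}. \citet{Zhang2024} use them to recover a latent Markov network under nonlinear mixing, which is more general than the mixing that we consider. On the other hand, they need $2n+m+1$ sufficiently different smooth distributions, where $m$ is the number of edges, and they require the recovered network to have as few edges as possible. Moreover, their conclusion allows a source to be mixed with every neighbor that is adjacent to all its other neighbors. It therefore gives no information for a complete graph, to which our results apply.

\citet{MestersZwiernik2024} and \citet{Ribot2025} relax independence by prescribing zeros in a moment or cumulant tensor. In particular, the latter prove identifiability for sufficiently general sources that are pairwise mean independent. Corollary \ref{cor:cumulant} concerns a different pattern of zeros. It permits correlated sources, and it has an explicit graphical condition in place of genericity.

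The combinatorial part of our proof belongs to the circle of ideas around the theorem of \citet{Whitney1933}, which we use in one case. Vectors with at most two nonzero coordinates represent frame matroids, and the notion of balance and the rank formula in the appendix are standard there \citep{Zaslavsky1991}. So is the technique of recognizing a node from the connectivity of what remains after its deletion. \citet{Slilaty2006} proves that a 3-connected biased graph with three disjoint unbalanced cycles, at most one of them a loop, is determined by its matroid. \citet{Chen2015} and \citet{DeVosFunk2018} describe the biased graph representations of graphic and of almost balanced frame matroids. We need the linear relation between the two bases, with no hypothesis on balance, and so we give a direct proof.

\section*{Appendix: Proofs}

Except in the proof of Theorem \ref{the:main}(ii), we assume that $F$ is pairwise in two bases $s$ and $t$. Their dual bases are $(e_u)$ and $(f_a)$. We call the indices of $s$ \emph{nodes} and the indices of $t$ \emph{rows}. A linear form is \emph{sparse} if its $t$-support has at most two elements. An \emph{error} of the pair $uv$ is a sparse form whose $s$-support is exactly $\{u,v\}$.

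\begin{lemma}\label{lem:errors}
Every strong pair has an error. Every rich pair has two errors that are not proportional.
\end{lemma}

\begin{proof}
Let $h=\partial_u\partial_vF$ and $E=\operatorname{span}(e_u,e_v)$. Put $d_a=s_u(f_a)e_u+s_v(f_a)e_v$. These vectors span $E$. By (\ref{eq:pairwise}), $\partial_wh=0$ for $w\neq u,v$. Hence, $\partial_{f_a}$ acts as $\partial_{d_a}$ on $h$ and on its derivatives. Applying (\ref{eq:pairwise}) in the basis $t$ gives
\begin{equation}\label{eq:triple}
\partial_{d_a}\partial_{d_b}\partial_{d_c}h=0\quad\text{for all distinct }a,b,c.
\end{equation}
The $t$-support of a form $\alpha\in\operatorname{span}(s_u,s_v)$ is $\{a:\alpha(d_a)\neq 0\}$. Call a vector of $E$ \emph{oblique} if it is a multiple of neither $e_u$ nor $e_v$. A nonzero form in $\operatorname{span}(s_u,s_v)$ that vanishes at an oblique vector has $s$-support $\{u,v\}$.

Strength means that $\partial_u^2\partial_vh\neq 0$ and $\partial_u\partial_v^2h\neq 0$. Richness means that $\partial_d^2\partial_u^2\partial_v^2h\neq 0$ for all nonzero $d\in E$. Let $N$ be the number of nonzero vectors $d_a$.

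\begin{description}
\item[Case 1] $N=2$. Then every form in $\operatorname{span}(s_u,s_v)$ is sparse, and both claims follow.

\item[Case 2] $N=3$. A form in $\operatorname{span}(s_u,s_v)$ that vanishes at one of the three vectors is sparse. Thus, every oblique direction among them gives an error. The three vectors are not all parallel. If none is oblique, then (\ref{eq:triple}) contradicts strength. If only one oblique direction $d$ occurs, then the operator in (\ref{eq:triple}) divides $\partial_d^2\partial_u^2\partial_v^2$, and the pair is not rich.

\item[Case 3] $N\geq 4$, and all the nonzero vectors but one are parallel to some $d$. Then (\ref{eq:triple}) gives $\partial_d^2\partial_yh=0$ for all $y\in E$. So the pair is not rich. If it is strong, then $d$ is oblique, and the form that vanishes at $d$ is an error.

\item[Case 4] $N\geq 4$, and Case 3 does not apply. Join two of the nonzero vectors when they are independent. The resulting complete multipartite graph has at least four nodes and is not a star, so it has two disjoint edges. Let $d_a,d_b$ be one of them. Using the other one in (\ref{eq:triple}) gives $\partial_{d_a}\partial_{d_b}\partial_yh=0$ for all $y\in E$.

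Let $\xi,\eta\in\operatorname{span}(s_u,s_v)$ be dual to $d_a,d_b$. Put $h_1=\partial_{d_a}^3h$ and $h_2=\partial_{d_b}^3h$. Then, for all $y,y',y''\in E$,
\[
\partial_y\partial_{y'}\partial_{y''}h=\xi(y)\xi(y')\xi(y'')\,h_1+\eta(y)\eta(y')\eta(y'')\,h_2 .
\]
If $h_1\neq 0$, then (\ref{eq:triple}) gives $\xi(d_c)\xi(d_{c'})=0$ for all distinct $c,c'\neq a$, so $\xi$ is sparse. Since $\partial_{d_a}\partial_u\partial_vh=\xi(e_u)\xi(e_v)h_1$, the form $\xi$ is an error whenever $\partial_{d_a}\partial_u\partial_vh\neq 0$. Likewise, $\eta$ is an error whenever $\partial_{d_b}\partial_u\partial_vh\neq 0$. At least one of these two derivatives is nonzero for a strong pair, and both are nonzero for a rich pair.
\end{description}
\end{proof}

Fix one error for each strong pair. A connected subgraph of the strong graph is \emph{balanced} if all its errors vanish at some vector $y$ with $s_u(y)\neq 0$ for all its nodes $u$. If the errors vanish at a vector, then its coordinate at one node of the subgraph determines its coordinates at the others, and these are either all zero or all nonzero. Hence, the errors of a connected subgraph with $k$ nodes span a space of dimension $k-1$ if it is balanced, and $k$ otherwise.

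\begin{lemma}\label{lem:split}
Let $K$ be a 3-connected subgraph of the strong graph with $m$ nodes. Suppose that $\operatorname{span}(s_u:u\in K)=B\oplus B'$, where both summands are nonzero, and that every error of $K$ lies in $B$ or in $B'$. Then one summand has dimension $m-1$ and contains all the errors of $K$ with at most one exception. The errors in this summand span it, and their edges form a connected balanced subgraph on all the nodes of $K$.
\end{lemma}

\begin{proof}
Color each edge by the summand that contains its error. If only one color occurs, then the claim follows from the dimension formula above. So assume that both occur.

Call a node \emph{shared} if it meets both colors, and let $\sigma$ be the number of shared nodes. Consider the connected components formed by the edges of each color. Let $c$ be their total number, and let $b\leq c$ be the number of balanced ones. The numbers of nodes of the components add up to $m+\sigma$. The dimension formula gives $m+\sigma-b\leq m$, so $\sigma\leq b$. Since $K$ is 2-connected, every component has at least two shared nodes. Every shared node is in exactly two components, so $\sigma\geq c$. Consequently, every component is balanced and has exactly two shared nodes.

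Some component has a third node, because otherwise every node of $K$ would have degree two. This component contains all the nodes, because otherwise its two shared nodes would separate $K$. Hence $\sigma=2$, and the other color consists of a single edge.
\end{proof}

For a node $v$, let $S_v=\{a:t_a(e_v)\neq 0\}$. Let $B_v$ be the space of the forms that vanish at $e_v$ and have $t$-support in $S_v$. Let $B_v'=\operatorname{span}(t_a:a\notin S_v)$. Then
\begin{equation}\label{eq:split}
\operatorname{span}(s_u:u\neq v)=B_v\oplus B_v',
\end{equation}
and the summands have dimensions $|S_v|-1$ and $n-|S_v|$. Every sparse form that vanishes at $e_v$ lies in one of the summands. If $t$ is scaled so that $t_a(e_v)=1$ for all $a\in S_v$, then the sparse forms in $B_v$ are the multiples of the differences $t_a-t_b$ with $a,b\in S_v$.

\begin{lemma}\label{lem:columns}
Suppose that the strong graph $G$ is 5-connected and that $n\geq 7$.
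\begin{itemize}
\item[(a)] For every node $v$, we have $|S_v|\in\{1,2,n-1,n\}$. If $|S_v|\in\{2,n-1\}$, then the larger summand in (\ref{eq:split}) is spanned by the errors of a balanced graph obtained from $G-v$ by deleting at most one edge.
\item[(b)] For distinct nodes $u$ and $w$, consider the $n$ vectors $(t_a(e_u),t_a(e_w))$. Either at least $n-3$ of them are zero, or at least $n-2$ of them are nonzero and parallel.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Lemma \ref{lem:split} applied to $G-v$ and (\ref{eq:split}).

For part (b), put the rows whose vector is zero in one class, and divide the other rows into classes of parallel vectors. For each class $C$, let $B_C$ be the space of the forms that vanish at $e_u$ and $e_w$ and have $t$-support in $C$. These spaces are linearly independent. The dimension of $B_C$ is $|C|$ for the zero class, and $|C|-1$ for the others.

The graph $K=G-u-w$ is 3-connected. Each of its errors is sparse and vanishes at $e_u$ and $e_w$, so it lies in some $B_C$. Since $K$ has more edges than nodes, its errors are linearly dependent. Therefore, some $B_C$ contains at least two of them. If it contains them all, then $\dim B_C\geq n-3$. Otherwise, apply Lemma \ref{lem:split} to $B_C$ and a complement that contains the spaces of the other classes. This gives $\dim B_C=n-3$.
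\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:main}(i)}]
By Lemma \ref{lem:columns}(a), one of the following cases occurs.

\medskip
\noindent{\bf Case 1.} $|S_v|\leq 2$ for all $v$. If all these sets are singletons, then $t$ is a permutation and scaling of $s$. So suppose that $|S_v|=2$ for some $v$. For any $u\neq v$, we have $|S_u\cup S_v|\leq 4<n-2$, and thus $|S_u\cup S_v|\leq 3$ by Lemma \ref{lem:columns}(b). Hence, the $s$-supports of the $n-2$ forms $t_a$ with $a\notin S_v$ have total size at most $n-1$.

By Lemma \ref{lem:columns}(a), these forms vanish at a vector $y$ with $s_u(y)\neq 0$ for all $u\neq v$. They do not involve $s_v$, so each has an $s$-support of size at least two. This gives $2(n-2)\leq n-1$, which is false.

\medskip
\noindent{\bf Case 2.} $|S_v|=n-1$ for some $v$. Let $K$ be the balanced graph in Lemma \ref{lem:columns}(a). It has $n-1$ nodes and it is 3-connected, because $G-v$ is 4-connected. After rescaling $s$ and $t$, the error of each edge $uw$ of $K$ is proportional both to $s_u-s_w$ and to some $t_a-t_b$. The pairs $ab$ so obtained form a graph $K'$.

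A set of differences of basis elements is minimally dependent exactly when it forms a cycle. Hence, the bijection between the edges of $K$ and $K'$ preserves cycles in both directions. By the theorem of \citet{Whitney1933}, such a bijection between a 3-connected graph and a graph without isolated nodes is induced by an isomorphism. So, after relabeling the rows, $t_u-t_w=c_{uw}(s_u-s_w)$ with $c_{uw}\neq 0$ for every edge $uw$ of $K$.

Summing along a cycle shows that $c_{uw}$ is constant on it, and any two edges of $K$ lie on a common cycle. We may therefore rescale $s$ so that $c_{uw}=1$ for all the edges. Then $s_u-t_u$ is the same form for all the $n-1$ nodes of $K$, which is (\ref{eq:reference}).

\medskip
\noindent{\bf Case 3.} $|S_v|=n$ for some $v$. Rescale $t$ so that $t_a(e_v)=1$ for all $a$. Let $K=G-v$, which is connected and has minimum degree at least four. By Lemma \ref{lem:columns}(b), for each $u\neq v$ there is a number $c_u$ such that the set
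\[
\Delta_u=\{a:t_a(e_u)\neq c_u\}
\]
has at most two elements. We call them the rows of $u$. Put
\[
g=-s_v-\sum_{u\neq v}c_us_u,\qquad r_a=t_a+g .
\]
The $s$-support of $r_a$ is $U_a=\{u\neq v:a\in\Delta_u\}$.

The error of an edge $uw$ of $K$ is proportional to some $t_a-t_b=r_a-r_b$. We say that the edge \emph{uses} the rows $a$ and $b$. Then the coefficients of $r_a$ and $r_b$ differ exactly at $u$ and $w$. In particular, every edge at $u$ uses a row of $u$, and distinct edges use distinct pairs of rows. Moreover,
\begin{equation}\label{eq:overlap}
|U_a\cap U_b|\leq 1\quad\text{for }a\neq b.
\end{equation}
Indeed, suppose that $\Delta_u=\Delta_w=\{a,b\}$ with $u\neq w$. An edge at $u$ either uses both $a$ and $b$, or uses two rows that differ at $w$. In the latter case, it is the edge $uw$. So $u$ has degree at most two in $K$, a contradiction.

Call a node $u$ of $K$ \emph{good} if $U_a=\{u\}$ for some $a$, and \emph{bad} otherwise. For a good node, $t_a=\lambda s_u-g$ with $\lambda\neq 0$. If all the $n-1$ nodes of $K$ are good, we are done.

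So let $u$ be bad, and let $a\in\Delta_u$. If an edge $ux$ uses $a$ and $b$, then $U_a\setminus\{u,x\}=U_b\setminus\{u,x\}$, and $r_a$ and $r_b$ have the same coefficients on this set. By (\ref{eq:overlap}), the set has at most one element. This leaves the following possibilities.

\begin{itemize}
\item If $|U_a|\geq 4$, then no edge at $u$ uses $a$.
\item If $U_a=\{u,w,x\}$, then the only edges at $u$ that can use $a$ are $uw$ and $ux$. If $ux$ uses $a$ and $b$, then $U_b\subseteq U_a$, so $U_b=\{w\}$ by (\ref{eq:overlap}). Moreover, $r_b$ is the term of $r_a$ in $s_w$. The same holds with $w$ and $x$ exchanged.
\item If $U_a=\{u,w\}$ and an edge $ux$ with $x\neq w$ uses $a$ and $b$, then $b$ is the other row of $w$, and $U_b=\{w,x\}$ by (\ref{eq:overlap}). There is at most one such edge.
\end{itemize}

In all three situations, at most two edges at $u$ use $a$. Therefore, every bad node has degree exactly four in $K$ and has two rows, each of which is used by exactly two of its edges.

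\medskip
\noindent{\bf Case 3.1.} Some bad node $u$ has a row $a$ with $U_a=\{u,w\}$. By the third item above, the other row of $w$ has a support $\{w,x\}$, and the edges at $u$ that use $a$ are $uw$ and $ux$. In particular, $w$ is bad. The same argument applied to $w$ and each of its two rows shows that $x$ is bad, and that both rows of $u$ and both rows of $x$ have supports of size two.

Consequently, the bad nodes whose rows both have supports of size two form a nonempty set that is closed under adjacency in $K$. This set contains all the nodes of $K$. By (\ref{eq:overlap}), the pairs $\Delta_u$ are then the edges of a 2-regular graph on a set of rows. Adjacent nodes of $K$ give edges in the same component of this graph, so it is a single cycle of length $n-1\geq 6$. Hence, there are three nodes whose sets $\Delta$ are pairwise disjoint. For two of them, say $u$ and $w$, the numbers $c_u$ and $c_w$ are both zero or both nonzero.

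The vector $(t_a(e_u),t_a(e_w))$ equals $(c_u,c_w)$ for $n-4$ rows. For the other four rows, it differs from $(c_u,c_w)$ in exactly one coordinate. If $c_u=c_w=0$, then exactly four of the vectors are nonzero. If $c_uc_w\neq 0$, then none of them is zero, and at most $\max(n-4,4)$ are parallel. Since $n\geq 7$, both alternatives contradict Lemma \ref{lem:columns}(b).

\medskip
\noindent{\bf Case 3.2.} Every row of a bad node has a support of size three. By the second item above, the other two nodes in such a support are good. So every bad node accounts for two rows and every good node for at least one, and all these rows are distinct. There are $n$ rows and $n-1$ nodes. Therefore, there is exactly one bad node $u$, and each good node $i$ has exactly one row with support $\{i\}$. Label this row $i$, and rescale $s_i$ so that $t_i=s_i-g$. The two rows $a,a'$ of $u$ satisfy
\[
t_a=s_w+s_x-\mu s_u-g,\qquad t_{a'}=s_{w'}+s_{x'}-\mu's_u-g,
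\]
where $w,x,w',x'$ are the four neighbors of $u$ in $K$. We already have $n-2$ of the equations (\ref{eq:reference}). It suffices to show that $t_a$ or $t_{a'}$ is proportional to $\lambda s_v-g$ for some $\lambda\neq 0$. Put
\[
\tau=t_a-t_w-t_x=g-\mu s_u,\qquad\tau'=t_{a'}-t_{w'}-t_{x'}=g-\mu's_u .
\]
These forms have disjoint $t$-supports, so $\mu\neq\mu'$.

Since $G$ has minimum degree at least five, $uv$ is an edge of $G$, and $v$ has at least four good neighbors. Write the error of $uv$ as $\beta=s_v-\kappa s_u$. For a good neighbor $i$ of $v$, write the error of $iv$ as $\alpha_i=s_i-\lambda_is_v$. Here $\kappa\neq 0$ and $\lambda_i\neq 0$. Define $\theta_i$ by $\theta_i\mu+(1-\theta_i)\mu'=\lambda_i\kappa$. Then
\[
\alpha_i=t_i+\theta_i\tau+(1-\theta_i)\tau'-\lambda_i\beta .
\]
If $\theta_i\notin\{0,1\}$, then the two middle terms involve six rows, of which the other terms can cancel at most three. As $\alpha_i$ is sparse, it follows that $\theta_i\in\{0,1\}$.

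Some good neighbor $i$ of $v$ lies outside $\{w,x,w',x'\}$. Otherwise, these four nodes would separate $\{u,v\}$ from the remaining $n-6\geq 1$ nodes. By symmetry, assume that $\theta_i=1$. Put
\[
\rho=\tau-\lambda_i\beta=g-\lambda_is_v,
\]
so that $\alpha_i=t_i+\rho$. The two sparse forms $\alpha_i$ and $\lambda_i\beta$ add up to $t_i+t_a-t_w-t_x$. Hence, $\lambda_i\beta$ is the sum of two of these four terms.

Suppose that $t_i$ is one of the two. Then $\rho$ has a $t$-support of size three. Let $j$ be any good neighbor of $v$. If $\theta_j=0$, then $\tau'-\lambda_j\beta$ has a $t$-support of size five, and $\alpha_j$ is not sparse. So $\theta_j=1$, which gives $\lambda_j=\lambda_i$ and $\alpha_j=t_j+\rho$. Then $j$ must be in the $t$-support of $\rho$. This leaves $v$ with at most three good neighbors, a contradiction.

Therefore, $\rho$ is one of $t_a$, $-t_w$ and $-t_x$. If $\rho=-t_w$, then $\lambda_is_v=s_w$, which is impossible. The same applies to $-t_x$. Hence $-t_a=\lambda_is_v-g$, as required.
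\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:main}(ii)}]
Some set of at most four nodes separates $G$. Since $n\geq 7$, it can be enlarged to a separating set of exactly four nodes, which we label $1,2,3,4$. Divide the other nodes into nonempty sets $L$ and $R$ with no edge between them and with $|L|\geq|R|$. For an edge $uv$, let $\alpha_{uv}=s_u+s_v$ if it joins $R$ to $\{3,4\}$, and let $\alpha_{uv}=s_u-s_v$ otherwise. Up to a constant,
\[
F=-\sum_{uv\in G}\alpha_{uv}^6-\sum_us_u^2
\]
is a log-density with strong graph $G$. It is pairwise in every basis $t$ in which all the forms $\alpha_{uv}$ are sparse.

Call two rows \emph{incompatible} if no combination of the corresponding forms with two nonzero coefficients has an $s$-support of size two. In a change of reference, every incompatible pair contains the row labeled $n$ in (\ref{eq:reference}). So it suffices to find a basis $t$ that makes all the $\alpha_{uv}$ sparse and has two disjoint incompatible pairs.

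\begin{description}
\item[Case 1] $|R|\geq 2$. Let $g=(s_1+s_2+s_3+s_4)/2$ and $g'=(s_1+s_2-s_3-s_4)/2$. Put $t_u=s_u-g$ for $u\notin R$, and $t_u=s_u-g'$ for $u\in R$. This is a basis, because $t_1+t_2+t_3+t_4=-2g$. An edge with both ends in $R$, or both ends outside $R$, has $\alpha_{uv}=t_u-t_v$. Moreover, for $u\in R$,
\begin{align*}
s_u-s_1&=t_u+t_2, & s_u-s_2&=t_u+t_1,\\
s_u+s_3&=t_u-t_4, & s_u+s_4&=t_u-t_3 .
\end{align*}
Since $g$ and $g'$ are independent, every row in $L$ is incompatible with every row in $R$.

\item[Case 2] $R=\{r\}$. Choose $j\in L$. Put $t_u=s_u-s_j$ for $u\neq j,r$, and
\[
t_j=s_1+s_2-s_r-s_j,\qquad t_r=s_3+s_4+s_r-s_j .
\]
This is a basis, because $t_j-t_1-t_2=s_j-s_r$ and $t_r-t_3-t_4=s_j+s_r$. The forms of the edges that avoid $r$ are clearly sparse. Moreover,
\begin{align*}
s_r-s_1&=t_2-t_j, & s_r-s_2&=t_1-t_j,\\
s_r+s_3&=t_r-t_4, & s_r+s_4&=t_r-t_3 .
\end{align*}
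The pairs $\{j,3\}$ and $\{r,1\}$ are incompatible.
\end{description}
\end{proof}

\begin{lemma}\label{lem:last}
Suppose that the strong graph has minimum degree at least five, that (\ref{eq:reference}) holds, and that $g$ is a multiple, possibly zero, of $t_c$ for some $c<n$. Then $t_n=s_n-g$ after rescaling $s_n$ and $t_n$.
\end{lemma}

\begin{proof}
The forms $s_u=t_u+g$ with $u<n$ span the same space as $t_1,\ldots,t_{n-1}$. Hence, $s_n=\sum_ab_at_a$ with $b_n\neq 0$. The node $n$ has at least four neighbors $u\neq c$. Each of them gives an error $s_n-\lambda_u(t_u+g)$ with $\lambda_u\neq 0$. If $b_u\neq 0$ for all these neighbors, then the errors are not sparse. So $b_u=0$ for one of them, and its error has $t$-support exactly $\{n,u\}$. This implies that $s_n=b_nt_n+\lambda_ug$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:identifiable}}]
Let $F$ be pairwise in a basis $t$ that is not a permutation and scaling of $s$. By Theorem \ref{the:main}(i), we may assume (\ref{eq:reference}). The rescaling of $s$ involved in this supplies the numbers $\lambda_u$. By Lemma \ref{lem:last}, $g\neq 0$. Write $g=\sum_a\gamma_at_a$, and let $\Gamma$ be its $t$-support. Let $D_0$ consist of $\min(3,|\Gamma|)$ elements of $\Gamma$, and put $D=D_0\cup\{n\}$.

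Take distinct $u,w\notin D$. Put $h=\partial_u\partial_wF$ and $d=e_u+e_w$. The vectors in the proof of Lemma \ref{lem:errors} are $d_u=e_u+\gamma_ud$, $d_w=e_w+\gamma_wd$, and $d_a=\gamma_ad$ for $a\neq u,w$. Using a row of $D_0$ in (\ref{eq:triple}) gives $\partial_d\partial_{d_u}\partial_{d_w}h=0$.

If $|\Gamma|\leq 3$, then $\gamma_u=\gamma_w=0$. Otherwise, $D_0$ has three elements, and (\ref{eq:triple}) gives $\partial_d^3h=\partial_d^2\partial_{d_u}h=\partial_d^2\partial_{d_w}h=0$. In both cases, $\partial_d\partial_u\partial_wh=0$. Together with (\ref{eq:pairwise}), this says that $\partial_u^2\partial_w^2F$ depends only on $s_u-s_w$.

If $F$ is invariant under changing the sign of $s_u$, then $\partial_u^2\partial_w^2F$ is also annihilated by $\partial_u-\partial_w$, and so it is constant. This cannot hold for all $u,w\notin D$, because the strong graph has an edge outside $D$.
\end{proof}

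\begin{proof}[{\bf Proof of Corollary \ref{cor:experts}}]
Suppose that $G-c$ has no unbalanced cycle. Then $s$ can be rescaled so that $a_{uv}=1$ on $G-c$. Put $t_u=s_u-s_c$ for $u\neq c$, and $t_c=s_c$. Every term of (\ref{eq:experts}) is pairwise in $t$, so $s$ is not identifiable.

Conversely, let $F$ be pairwise in a basis $t$ that is not a permutation and scaling of $s$. Write (\ref{eq:experts}) as $\sum_k\phi_k(\alpha_k)+q$. No two of the forms $\alpha_k$ are proportional. We claim that they are all sparse. Suppose that the $t$-support of $\alpha_k$ contains three rows $a,b,c$. For each $l\neq k$, choose a vector $y_l$ with $\alpha_l(y_l)=0\neq\alpha_k(y_l)$. Applying $\prod_l\partial_{y_l}$ to $\partial_{f_a}\partial_{f_b}\partial_{f_c}F=0$ shows that a derivative of $\phi_k$ vanishes. This is impossible, since $\phi_k$ is not a polynomial.

The strong graph is $G$. So we may assume (\ref{eq:reference}), and $g\neq 0$ by Lemma \ref{lem:last}. Rescaling does not affect which cycles are unbalanced. The forms $s_u=t_u+g$ are sparse for all $u<n$. Thus, the $t$-support of $g$ has at most three elements. Choosing $u<n$ outside it shows that it has only one, say $c$.

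If $c=n$, then $t_u=s_u-g$ for all $u\neq c$. If $c<n$, then Lemma \ref{lem:last} gives the same conclusion. For an edge $uv$ of $G-c$, the form
\[
s_u-a_{uv}s_v=t_u-a_{uv}t_v+(1-a_{uv})g
\]
is sparse only if $a_{uv}=1$. Hence, $G-c$ has no unbalanced cycle.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:cumulant}}]
Let $F(\theta)$ be the cumulant of order $k$ of $\theta^\top x$. It is a polynomial in the forms $s_u(\theta)=(A^\top\theta)_u$, and its coefficients are positive multiples of the cumulants of order $k$ of $z$. Hence, $F$ is pairwise in $s$, and its strong graph is the graph in the statement. Likewise, $F$ is pairwise in the forms $t_a(\theta)=(A'^\top\theta)_a$. The result follows from Theorem \ref{the:main}(i).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:rich}}]
Let $G$ be the rich graph, and fix a node $v$. It suffices to prove that $B_v=0$, because then $|S_v|=1$. Let $\pi$ be the projection onto $B_v$ along $B_v'$ in (\ref{eq:split}).

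By Lemma \ref{lem:errors}, for each edge $uw$ of $G-v$, the plane $\operatorname{span}(s_u,s_w)$ is spanned by two errors. Each of them lies in $B_v$ or $B_v'$, so the plane is invariant under $\pi$. Every node $u\neq v$ has at least two edges in $G-v$, and their planes meet in the span of $s_u$. Hence, $s_u$ lies in $B_v$ or $B_v'$. If $u$ and $w$ are adjacent in $G-v$, then $s_u$ and $s_w$ lie in the same summand, because otherwise an error of $uw$ would lie in neither.

Suppose that $B_v\neq 0$. Then $G-v$ has a component $K$ with $s_u\in B_v$ for all its nodes $u$. The component has minimum degree at least two. It is not a triangle, because then its nodes would have degree three in $G$ and would form a $K_4$ with $v$. Therefore, $K$ contains a path $u_1u_2u_3u_4$.

Take two non-proportional errors on each of the three edges of this path. Pass to the quotient by one error of $u_1u_2$ and one error of $u_3u_4$. The other errors of these two edges become nonzero multiples of $s_{u_2}$ and $s_{u_3}$, which remain independent. Together with the two errors of $u_2u_3$, they give four pairwise non-proportional vectors in a plane.

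On the other hand, all six errors are sparse forms in $B_v$. After rescaling $t$, they are multiples of differences $t_a-t_b$. Taking the quotient by such a difference identifies two elements of the basis. So the four vectors are still multiples of differences of basis elements. A plane contains at most three non-proportional differences of this kind, because a graph with four edges contains a forest with three edges. This is a contradiction.
\end{proof}

\end{document}
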